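# Sign reversal of principal causal effects under Bayesian nonparametric priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous intermediate variable, one can avoid principal ignorability by placing a flexible prior on the regression of the outcome on both potential intermediates. Principal causal effects are then only partially identified, and the posterior is expected to show this by remaining diffuse. We prove that it can instead become certain of the wrong answer. Take a Bayesian additive regression tree prior and a uniform prior on the correlation between the potential intermediates. For every smooth data-generating model with a nonconstant observed regression, the posterior attributes the slope of that regression entirely to the potential intermediate that is never observed. If principal ignorability in fact holds, the posterior reverses the sign of the association between the treatment effects on the intermediate and on the outcome. The correlation is completely unidentified, yet its posterior converges to one unless the observed regressions are entire functions. The reversal persists when the correlation is known and exceeds an explicit threshold. For linear Gaussian data this threshold is sharp, and the reversal also occurs under Matérn Gaussian process priors.

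## 1. Introduction

Principal stratification [9] describes how the effect of a treatment on an outcome varies with its effect on an intermediate variable. The strata are the values of the pair of potential intermediates $(S(0),S(1))$, only one of which is observed. For continuous intermediates, identification usually rests on a known copula for this pair, together with principal ignorability [26] or an auxiliary variable [13]. Sensitivity bounds are an alternative to assuming principal ignorability [4].

A separate tradition models the strata and the outcome jointly, and lets the outcome depend on both potential intermediates [14, 2, 23, 1]. Wu and Antonelli [25] examined what this achieves. In a linear Gaussian model, they showed that the effects are only partially identified even when the correlation $\rho$ between $S(0)$ and $S(1)$ is known. They then considered a nonparametric outcome model, for which they suggested Bayesian additive regression trees (BART, [5]) or Gaussian processes. They left open how this model behaves when fitted, and what it can learn about $\rho$. Tree priors on functions of both potential intermediates are already in use [15].

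The usual defence of such analyses is that a lack of identification shows up in the posterior. In regular finite-dimensional models, the posterior of a partially identified parameter converges to its conditional prior on the identified set [11, 20]. A posterior that stays flat is accordingly read as the sign of weak identification [16]. On this view, dropping principal ignorability and making the outcome model flexible should cost precision but little else.

We show that this view fails for the nonparametric model of [25]. Under a BART prior, the posterior converges to the reverse of principal ignorability, in which the unobserved intermediate accounts for the outcome and the observed one does not. With $\rho$ unknown, this happens for every smooth truth with a nonconstant observed regression, and the posterior of $\rho$ tends to one unless those regressions are entire (Theorem 1). With $\rho$ known, it happens under an explicit inequality (Theorem 2). For linear Gaussian data, we find the limit of the whole causal effect surface and the sharp range of $\rho$, under both BART and Gaussian process priors (Theorems 3 and 4).

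Inconsistency of nonparametric Bayes procedures goes back to Diaconis and Freedman [6], and Linero [17] showed that default priors can be dogmatic about confounding. Those works concern identified quantities. Florens and Simoni [8] observed that Gaussian and Dirichlet process priors can make an unidentified parameter identified for almost every draw from the prior. Our results concern fixed truths and determine which point of the identified set is selected. To our knowledge, the large-sample posterior in nonparametric principal stratification has not been determined before.

## 2. Notation and review of existing work

### 2.1 Notation and estimands

The data $\mathcal D$ are $n$ independent copies of $(T,S,Y)$, where $T$ is a binary treatment, $S=S(T)$ and $Y=Y(T)$. Let $U=(S(0),S(1))$. Within arm $t$, write $S=S(t)$ for the observed intermediate and $V=S(1-t)$ for the unobserved one. We use the model of [25, Section 7], without covariates and with the margins of $U$ known and standardized.

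**Assumption 1 (Model).** $T$ is randomized with $0<P(T=1)<1$. The pair $U$ is standard bivariate normal with correlation $\rho\in(-1,1)$, and
$$Y(t)=\mu_t\{S(t),S(1-t)\}+\sigma_t\epsilon_t,\qquad \epsilon_t\sim N(0,1)\text{ independent of }U.\tag{1}$$

The parameter is $\theta=(\rho,\mu_0,\mu_1,\sigma_0,\sigma_1)$, and asterisks mark true values. Put $\tau=(1-\rho^2)^{1/2}$, so that $V=\rho S+\tau W$ with $W$ standard normal and independent of $S$. Principal ignorability says that $\mu_t(s,v)$ does not depend on $v$.

We study three kinds of estimands. The first is the principal causal effect over a set $\mathcal A$ of strata,
$$PCE(\mathcal A)=E_\theta\{Y(1)-Y(0)\mid U\in\mathcal A\}.$$
The second describes violations of principal ignorability. Let
$$b_t(s)=\tau^{-1}E\{\mu_t(s,\rho s+\tau W)W\}$$
be the least squares slope of $Y(t)$ on $V$ among units with $S=s$. Let $(\beta_{t0},\beta_{t1})$ be the least squares coefficients of $Y(t)$ on $(S(0),S(1))$. Then
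$$\beta_{t,1-t}=E\,b_t(S),\qquad \beta_{tt}=E_\theta\{S\,Y(t)\}-\rho\beta_{t,1-t}.\tag{2}$$
The third is the least squares slope of $Y(1)-Y(0)$ on $S(1)-S(0)$,
$$\Delta=\tfrac12(\beta_{00}+\beta_{11}-\beta_{01}-\beta_{10}).\tag{3}$$
When $S$ is a candidate surrogate, $\Delta>0$ means that larger effects on the surrogate go with larger effects on the outcome.

### 2.2 What the data identify

Call a function *smooth* if it is infinitely differentiable and each of its derivatives, including the function itself, has at most polynomial growth. Define
$$m_t(s)=E^*(Y\mid S=s,T=t),\qquad \psi_t=E\{Sm_t(S)\},\qquad \zeta_t=\mathrm{Var}^*(Y\mid T=t).$$

**Assumption 2 (Smooth truth).** The functions $\mu_0^*,\mu_1^*$ are smooth, and $m_0,m_1$ are not both constant.

Integration by parts gives $\psi_t=E\,m_t'(S)$. The observed law depends on $(\rho^*,\mu_t^*)$ only through
$$F_t(s,w)=\mu_t^*(s,\rho^*s+\tau^*w).$$
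For any $\rho$, the regression $\mu_t(s,v)=F_t\{s,(v-\rho s)/\tau\}$ gives the same law. The identified set for $\rho$ is therefore all of $(-1,1)$.

We say that the data are *linear Gaussian* if $Y\mid S=s,T=t$ is $N(\lambda_t+\psi_ts,\ \zeta_t-\psi_t^2)$. This covers every choice of coefficients in the parametric model of [25]. Their Proposition 1 shows that $\beta_{01}$ and $\beta_{10}$ are only partially identified in that model, even with $\rho$ known.

### 2.3 Prior distributions

The parameters $\rho$, $\mu_0$, $\mu_1$ and $(\sigma_0,\sigma_1)$ are independent under the prior $\Pi$. The variances are either equal or independent. Each $\sigma_t^2$ has an inverse gamma prior truncated to $[\underline\sigma^2,\infty)$, where $0\le\underline\sigma<\min_t\sigma_t^*$. A positive $\underline\sigma$ is how [25] impose their dominant observed effect assumption.

Under the *BART prior*, $\mu_t$ is a sum of a fixed number $M\ge1$ of independent trees. A node at depth $k$ splits with probability $\alpha_0(1+k)^{-\alpha_1}$, where $0<\alpha_0<1$ and $\alpha_1>0$. The splitting variable is $S(0)$ or $S(1)$ with equal probability. The cutpoint is drawn from the marginal law $N(0,1)$ of that variable, restricted to the node. Leaf values are independent centered normals with a fixed variance.

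We write $f(\theta)\xrightarrow{\Pi}c$ if $\Pi(|f(\theta)-c|>x\mid\mathcal D)\to0$ in probability for every $x>0$. Proofs are in Appendix A.

## 3. The posterior when $\rho$ is unknown

Let $H_j$ be the Hermite polynomials for $N(0,1)$, and let $h_j=H_j/\sqrt{j!}$. Define $\rho^\dagger$ to be the smallest $r\in(0,1]$ such that
$$\sum_{j\ge1}r^{-2j}\,[E\{m_t(S)h_j(S)\}]^2\le\zeta_t-\underline\sigma^2,\qquad t=0,1.\tag{4}$$
It exists because (4) holds at $r=1$ and fails for small $r$. It depends only on $\underline\sigma$ and the observed law, so it carries no information about $\rho^*$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\mu_0,\mu_1$ have BART priors, and that $\rho$ has a uniform or other beta prior on $(0,1)$.*

*(a) For $t=0,1$ and every smooth $f$,*
$$E[f(S)\{\rho\,b_t(S)-m_t'(S)\}]\xrightarrow{\Pi}0.$$
*Moreover,*
$$\beta_{tt}\xrightarrow{\Pi}0,\qquad \rho\beta_{t,1-t}\xrightarrow{\Pi}\psi_t,\qquad \rho\Delta\xrightarrow{\Pi}-\tfrac12(\psi_0+\psi_1).$$

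*(b) For every $r<\rho^\dagger$, $\Pi(\rho\le r\mid\mathcal D)\to0$ in probability. If $m_0$ or $m_1$ does not extend to an entire function, then $\rho\xrightarrow{\Pi}1$.*

*(c) For every bounded measurable $f(T,S,Y)$ and every $\delta>0$, $n^{1/2-\delta}(E_\theta f-E^*f)\xrightarrow{\Pi}0$.*

Part (a) says that the posterior attributes the whole slope of the observed regression to the unobserved intermediate, whatever the truth may be. Part (b) says that the posterior rules out values of $\rho$ that fit the data perfectly. If some $m_t$ is a logistic curve, for example, the posterior becomes certain that $\rho$ is near one, even when $S(0)$ and $S(1)$ are independent. Part (c) says that observable probabilities are meanwhile estimated at nearly the parametric rate. The failure is therefore not a matter of poor fit.

If principal ignorability holds, then $\beta^*_{t,1-t}=0$ and $\beta_{tt}^*=\psi_t$, so $\Delta^*=(\psi_0+\psi_1)/2$. Since $0<\rho<1$, Theorem 1 gives the following.

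**Corollary 1 (Sign reversal).** *Under the conditions of Theorem 1, suppose that principal ignorability holds and $\Delta^*\ne0$. Then $\rho\Delta\xrightarrow{\Pi}-\Delta^*$. With probability tending to one, an equal-tailed credible interval for $\Delta$ of any fixed level contains only values of the wrong sign.*

The reason is simple to describe. A split on $S$ puts a jump in the fitted regression of $Y$ on $S$. A split on $V$ contributes
$$P(V>c\mid S=s)=\Phi\{(\rho s-c)/\tau\},$$
which is analytic in $s$. Splits on the unobserved intermediate thus act like the soft splits of [18]. A similar smoothing has been seen empirically for BART with mismeasured inputs [19].

Hard splits need about $n^{1/3}$ leaves to fit a smooth curve, which is the familiar limit on the adaptivity of trees [21]. We show that $n^{\delta}$ splits on $V$ can fit the entire observed law, for any $\delta>0$. The prior penalizes leaves, so the posterior prefers this explanation by an overwhelming margin.

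## 4. The posterior when $\rho$ is known or bounded

In practice $\rho$ is often fixed, or kept away from one. Throughout Sections 4 and 5, fix $\bar\rho\in(0,1)$ and let the prior for $\rho$ be either the point mass at $\bar\rho$ or uniform on $(0,\bar\rho)$.

### 4.1 Smooth outcome models

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mu_0,\mu_1$ have BART priors, and that*
$$\frac{1-\bar\rho^2}{\bar\rho^2}\ \sup_{s,w}\{\partial_sF_t(s,w)\}^2<\sigma_t^{*2}-\underline\sigma^2,\qquad t=0,1.\tag{5}$$
*Then conclusion (a) of Theorem 1 holds, and hence so does Corollary 1.*

Knowing the true correlation therefore gives no protection. Whenever the supremum is finite, (5) holds for all $\bar\rho$ close enough to one. A sensitivity analysis over large values of $\rho$ will then report the wrong sign at every one of them.

### 4.2 Linear Gaussian data

For linear Gaussian data, (4) gives
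$$\rho^\dagger=\max_t\frac{|\psi_t|}{(\zeta_t-\underline\sigma^2)^{1/2}}.$$
When $\underline\sigma=0$, this is the larger of the two absolute within-arm correlations of $S$ and $Y$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, the data are linear Gaussian, and $\bar\rho>\rho^\dagger$. Under BART priors, conclusions (a) and (b) of Theorem 1 hold. In addition, for every Borel set $\mathcal A\subset\mathbb R^2$ of positive Lebesgue measure,*
$$PCE(\mathcal A)-E_\rho\Big\{\lambda_1-\lambda_0+\frac{\psi_1S(0)-\psi_0S(1)}{\rho}\ \Big|\ U\in\mathcal A\Big\}\xrightarrow{\Pi}0.\tag{6}$$

Under principal ignorability the true surface is $\lambda_1-\lambda_0+\psi_1S(1)-\psi_0S(0)$. The posterior exchanges the two potential intermediates and divides their coefficients by $\rho$. With $\rho$ fixed, credible intervals for these partially identified effects shrink to points.

The threshold is sharp, apart from the boundary case. If $\beta_{tt}=0$, then matching the observed second moments requires $\psi_t=\rho\beta_{t,1-t}$ and $\zeta_t\ge\beta_{t,1-t}^2+\underline\sigma^2$. For $\rho<\rho^\dagger$ these cannot hold in both arms. So the posterior adopts the reversed model whenever the data do not refute it.

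### 4.3 Two examples

First let $Y(t)=S(t)+2\epsilon_t$, with $\rho=0.75$ known. The true effect on the outcome equals the effect on the intermediate in every stratum. The dominant observed effect assumption of [25] holds, and imposing it sets $\underline\sigma^2=16/5$. Then $\rho^\dagger=(9/5)^{-1/2}<0.75$, so Theorem 3 applies. Among units with $S(1)>S(0)$, the true effect is $1/\sqrt\pi\approx0.56$. The posterior converges to $-4/(3\sqrt\pi)\approx-0.75$.

Next take the second simulation design of [25], with centered intermediates, $\underline\sigma=0$, and their prior $\rho\sim U(0,0.95)$. Here $\rho^*=0.75$, $\Delta^*=0.6$, $(\psi_0,\psi_1)=(1.2,2.1)$ and $(\zeta_0,\zeta_1)=(1.3^2,2.3^2)$. Hence $\rho^\dagger=12/13$. Under BART, the posterior concentrates on $0.92<\rho<0.95$ and $-1.79<\Delta<-1.73$.

## 5. Extension to Gaussian process priors

The reversal does not depend on the discontinuity of trees. Let $k$ be a Matérn covariance function with smoothness $\nu>1$, so that its spectral density is $\hat k(x)\propto(1+x^2)^{-\nu-1/2}$. Let $G_t$ be a centered Gaussian field with covariance $k(x-x')k(y-y')$. The *Gaussian process prior* sets
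$$\mu_t(s,v)=G_t(A_ts,\,B_tv),$$
where the inverse length scales $A_t,B_t$ are independent gamma variables, independent of $G_t$.

**Theorem 4.** *Theorem 3 remains true when $\mu_0,\mu_1$ have Gaussian process priors and $\sigma_0,\sigma_1$ have independent priors. Moreover,*
$$E_\rho\{\mu_t(S,V)-\mu_t(0,V)\}^2\xrightarrow{\Pi}0.$$

Separate length scales are normally used to detect irrelevant inputs. Here they lead the posterior to discard the observed intermediate, even when it is the only input that matters.

## 6. Discussion

Flexible priors need not leave partially identified effects uncertain. In the models studied here they select the explanation that is cheapest to represent, and they select it with certainty. A concentrated posterior for $\rho$, or for a violation of principal ignorability, is therefore not evidence that the data are informative about either.

The reversal depends on placing the prior on $\mu_t$ as a function of $(S(0),S(1))$. Suppose instead that it is placed on $\tilde\mu_t(s,w)=\mu_t(s,\rho s+\tau w)$, independently of $\rho$, in the spirit of transparent parametrization [11, 16]. The likelihood is then free of $\rho$, so the posterior of $\rho$ equals its prior. If the prior is also invariant under $w\mapsto-w$, the posterior of $\beta_{t,1-t}$ is symmetric about zero. This removes the reversal, although it does not guarantee coverage when principal ignorability fails. Our theorems also do not cover independent priors on the observed regression and on a centered remainder.

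The results are asymptotic, and they concern the exact posterior of averages over strata. They do not say how large $n$ must be, or whether a given sampler will find the dominant mode. Two cases remain open. One is continuous covariates that the trees must also fit. The other is a fixed $\rho$ below the threshold, which includes the choice $\rho=0$ made in [15].

## Appendix A: Proofs

Write $\ell=\log n$. The notation $\tilde O(a_n)$ means at most $Ca_n\ell^C$ in absolute value. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Constants $c,C$ may depend on the truth, the prior and any fixed test function or exponent, but not on $n$ or $\theta$. A statement holds *a posteriori* if its posterior probability tends to one in probability.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\phi=\phi_1$. Let $p_\theta$ be the density of $(T,S,Y)$, and let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\|p-q\|_1$. We usually drop the index $t$. Define
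$$c_j(s)=E\{\mu(s,\rho s+\tau W)H_j(W)\},\qquad m_\theta=c_0,$$
so that $b=c_1/\tau$. Finally, let
$$Z_n=\int\prod_{i=1}^n\frac{p_\theta}{p^*}(T_i,S_i,Y_i)\,d\Pi(\theta).$$
Call $J=J_n$ *admissible* if $\ell\le J\le n^{1/4}$ and $P^*(Z_n\ge e^{-a_n})\to1$ for some $a_n=o(J)$.

### A.1 General lemmas

The first two lemmas are versions of standard arguments from [10].

**Lemma 1.** *Let $K=K_n\ge1$, and let $\mathcal B$ be a set of parameters with $\Pi(\mathcal B)\ge e^{-\tilde O(K)}$. Suppose that, uniformly on $\mathcal B$, we have $nd_H^2(p_\theta,p^*)=\tilde O(K)$, $c\le\sigma_t\le C$, and $\mu_t=\tilde O(1)$ on $[-2\ell,2\ell]^2$. Then $Z_n\ge e^{-\tilde O(K)}$ with probability tending to one.*

*Proof.* For large $C$, the complement of $\mathcal E=\{|s|\le\ell,\ |y|\le\ell^C\}$ has negligible probability under $p^*$. Let $q$ be $p^*$ conditioned on $\mathcal E$. We may assume that the data are drawn from $q$.

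On $\mathcal E$, the true conditional density of $Y$ is bounded. The one under $\theta\in\mathcal B$ is at least $e^{-\tilde O(1)}$. The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ then bounds the Kullback–Leibler divergence by $n\,KL(q,p_\theta)\le K'$, for some $K'=\tilde O(K)$.

Let $R=\int\prod_i(p_\theta/q)\,d\Pi(\theta\mid\mathcal B)$. Then $ER\le1$, and $E(-\log R)\le K'$ by Jensen's inequality. The nonnegative variable $R-1-\log R$ has mean at most $K'$, so $P(-\log R>1+\ell K')\le1/\ell$. Finally, $Z_n\ge\Pi(\mathcal B)R$ because $q\ge p^*$ on $\mathcal E$. ∎

**Lemma 2.** *Let $J$ be admissible and let $\Omega$ be an event with $P^*(\Omega)\to1$. If $\int_\Theta P_\theta(\Omega)\,d\Pi\le Ce^{-cJ}$, then $\theta\notin\Theta$ a posteriori. This applies in particular if $\Pi(\Theta)\le Ce^{-cJ}$.*

*Proof.* By Fubini's theorem,
$$E^*\big[\Pi(\Theta\mid\mathcal D)\,1_\Omega\,1\{Z_n\ge e^{-a_n}\}\big]\le e^{a_n}\int_\Theta P_\theta(\Omega)\,d\Pi\to0.\qquad∎$$

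**Lemma 3.** *Let $J$ be admissible, and suppose that a posteriori $|\mu(s,v)|\le n^{1/7}(1+|s|+|v|)$ for all $s,v$.*

*(i) The first two moments of $Y$ in each arm converge a posteriori to their true values. In particular, a posteriori $E\mu^2\le C$ and $\mathrm{Var}(\mu)\le\zeta-\underline\sigma^2+o(1)$.*

*(ii) Let $J\le d\le n^{1/2}$, and let $e_i$ be at most $d$ nonrandom functions with $\sum_i|e_i|\le1$. Then, a posteriori,*
$$\sum_i\big|E[\{m_\theta(S)-m(S)\}e_i(S)]\big|\le\ell\sqrt{d/n}.$$

*Proof.* Let $\bar Y$ be $Y$ clipped to $[-n^{1/6},n^{1/6}]$. Under the truth, clipping changes $Y$ by a negligible amount in $L^2$.

(i) Fix $x>0$. Let $\Omega$ be the event that the sample means of $\bar Y1_{T=t}$ and $\bar Y^21_{T=t}$ are within $x$ of their true expectations. By Hoeffding's inequality, $P^*(\Omega)\to1$. Also $P_\theta(\Omega)\le2e^{-cn^{1/3}}$ if either expectation under $\theta$ is off by more than $2x$. By Lemma 2, both clipped moments converge a posteriori.

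The density of $Y$ is at most $1/(\sqrt{2\pi}\sigma)$, so $E_\theta\bar Y^2\ge\frac12\min(\sigma^2/4,n^{1/3})$ in each arm. Hence $\sigma\le C$ a posteriori. Together with the bound on $\mu$, this makes clipping negligible in $L^2$ under $\theta$ as well, which proves (i).

(ii) Restrict to those $\theta$ for which clipping is negligible and $E_\theta Y^2\le C$. For each choice of signs, the variable $1_{T=t}\bar Y\sum_i\pm e_i(S)$ has variance at most $C$ and is bounded by $n^{1/6}$. Put $x=\frac13P(T=t)\,\ell\sqrt{d/n}$. Since $n^{1/6}x\to0$, Bernstein's inequality bounds the probability that its sample mean deviates by $x$ by $2e^{-c\ell^2d}$. This holds under both the truth and $\theta$.

Let $\Omega$ be the event that all of these at most $2^d$ sample means are within $x$ of their true expectations. Then $P^*(\Omega)\to1$. If $\theta$ violates the claimed inequality, one of its expectations is off by more than $2x$, so $P_\theta(\Omega)\le2e^{-c\ell^2d}$. Apply Lemma 2. ∎

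### A.2 Proofs relating to the BART prior

The next lemma replaces a randomized function of $V$ by a step function with few jumps. It is a quantitative form of the elimination of randomization in [7], proved by the classical bang-bang argument for moment problems.

**Lemma 4.** *Fix $0<\sigma'<\sigma''$, and let $\rho\in(0,1)$ satisfy $\tau\ge n^{-1/2}$. Let $Q(dx\mid v)$ be a Markov kernel whose mass outside $[-R,R]$ is negligible uniformly in $|v|\le2\ell$, where $R=\tilde O(1)$. Let $V=\rho s+\tau W$ and $X\mid V\sim Q(\cdot\mid V)$. There is a step function $g=\tilde O(1)$, with $\tilde O(1/\tau)$ jumps all lying in $[-2\ell,2\ell]$, such that the laws of*
$$g(V)+\sigma'\epsilon\qquad\text{and}\qquad X+\sigma''\epsilon$$
*are at negligible total variation distance, uniformly in $|s|\le\ell$.*

*Proof.* *Step 1: finitely many levels.* Put $\eta^2=\sigma''^2-\sigma'^2$ and $x_l=l/\ell$ for integers $l$. The product $\phi_\eta(x_l-x)\phi_{\sigma'}(y-x_l)$ equals $\phi_{\sigma''}(y-x)$ times a normal density in $x_l$ with fixed variance. Poisson summation therefore gives, uniformly in $x$ and $y$,
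$$\sum_l\ell^{-1}\phi_\eta(x_l-x)\phi_{\sigma'}(y-x_l)=\phi_{\sigma''}(y-x)\{1+O(e^{-c\ell^2})\}.$$
Keep the $L=\tilde O(1)$ levels with $|x_l|\le R+\ell$. Define probabilities $\pi_l(v)$ proportional to $\int_{-R}^R\phi_\eta(x_l-x)Q(dx\mid v)$. For $|v|\le2\ell$, the mixture $\sum_l\pi_l(v)N(x_l,\sigma'^2)$ is at negligible distance from $Q(\cdot\mid v)*N(0,\sigma''^2)$.

*Step 2: removing the randomization.* Divide $[-2\ell,2\ell]$ into $O(\ell/\tau)$ intervals of length at most $\tau$. Fix one of them, $I$, and put $N=\lceil\ell\rceil$. The measurable maps $z=(z_l)$ from $I$ to the probability simplex form a convex, weak-* compact set. For $\Lambda>0$, let $z$ maximize
$$\sum_lx_l\int_Iv^Nz_l(v)\,dv-\Lambda\sum_l\sum_{a=0}^{N-1}\Big[\int_Iv^a\{z_l(v)-\pi_l(v)\}\,dv\Big]^2.$$
Comparison with $z=\pi$ shows that the bracketed terms tend to zero as $\Lambda\to\infty$.

By the first-order condition, $z$ also maximizes $\sum_l\int_IP_lz_l$, where $P_l(v)$ is $x_lv^N$ plus a polynomial of lower degree. The $x_l$ are distinct, so each difference $P_l-P_{l'}$ has at most $N$ zeros. Hence, almost everywhere, $z_l$ is the indicator that $P_l$ is the largest of these polynomials. The function $g=\sum_lx_lz_l$ has at most $NL^2$ jumps in $I$. Do this on every interval and extend $g$ by constants.

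*Step 3: the error.* Fourier inversion gives $\sup|\phi^{(N)}|\le E|W|^N\le2^{N/2}\sqrt{N!}$. On $I$, the function $v\mapsto\phi_\tau(v-\rho s)$ is thus within $\tau^{-1}2^{N/2}/\sqrt{N!}$ of a Taylor polynomial of degree $N-1$. This error is negligible, and for fixed $n$ the coefficients are bounded in $s$. For large enough $\Lambda$, therefore, $\int_I(z_l-\pi_l)\phi_\tau(v-\rho s)\,dv$ is negligible uniformly in $I$, $l$ and $s$. Sum over $I$ and $l$, and note that $P(|V|>2\ell)$ is negligible when $|s|\le\ell$. ∎

**Lemma 5.** *Under the conditions of Theorem 1 or Theorem 3, $J=n^\delta$ is admissible for every $\delta\in(0,1/4]$. Under the conditions of Theorem 2, $J=n^{2/9}$ is admissible.*

*Proof.* *Step 1: prior mass near a tree.* Let $1\le K\le n^{1/4}$. Suppose that we have a parameter $\theta_n$ with the following properties:

- $nd_H^2(p_{\theta_n},p^*)=\tilde O(K)$, and $\sigma_0=\sigma_1=\sigma'$ for a fixed $\sigma'>\underline\sigma$;
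- $\tau_n\ge n^{-1/2}$, and $\Pi(\rho_n-n^{-4}\le\rho\le\rho_n)\ge n^{-C}$;
- each $\mu_t$ is a single tree with $\tilde O(K)$ leaves, cutpoints in $[-2\ell,2\ell]$, and values $\tilde O(1)$.

Round its cutpoints to $n^{-4}\mathbb Z$ and delete empty nodes. Define $\mathcal B$ as follows. In each arm, the first tree has this shape and these splitting variables, with cutpoints within $n^{-5}$ and leaf values within $n^{-3}$ of their targets. The other trees are single leaves with values in $[-n^{-3},n^{-3}]$. Also $|\sigma_t-\sigma'|\le n^{-3}$, and $\rho$ lies in the interval above.

There are $\tilde O(K)$ requirements, each of conditional prior probability at least $e^{-\tilde O(1)}$. On $\mathcal B$, the regression functions are within $Mn^{-3}$ of those of $\theta_n$, outside a set of probability $O(n^{-3})$. Hence $\|p_\theta-p_{\theta_n}\|_1=O(n^{-3})$, and Lemma 1 gives $Z_n\ge e^{-\tilde O(K)}$. It remains to construct $\theta_n$.

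*Step 2: Theorem 1.* Take $\tau_n=n^{-\delta/2}$, $\kappa=\tau_n/\rho_n$ and $N=\lceil2/\delta\rceil$. Fix $\underline\sigma<\sigma'<\sigma''<\min_t\sigma_t^*$. With $\eta^2=\sigma^{*2}-\sigma''^2$, put
$$q(x\mid z)=E\,\phi_\eta\{x-F(z,W)\}.$$
The true law of $Y$ given $S=s$ is $q(\cdot\mid s)*N(0,\sigma''^2)$. Given $S=s$, we have $V/\rho_n=s+\kappa W$. To undo this smoothing, define
$$\tilde q(x\mid z)=\sum_{j<N}\frac{(-\kappa^2/2)^j}{j!}\,\partial_z^{2j}q(x\mid z),$$
which integrates to one in $x$.

Since $F$ is smooth,
$$\big|\partial_z^i\phi_\eta\{x-F(z,w)\}\big|\le C_i\{1+|z|+|w|+|x-F(z,w)|\}^{C_i}\,\phi_\eta\{x-F(z,w)\}.$$
Thus $\|\partial_z^iq(\cdot\mid z)\|_1$ grows at most polynomially in $z$. With $W'$ an independent standard normal, the negative part of $\tilde q(\cdot\mid z)$ has mass at most
$$E\{C\kappa^2(1+|z|+|W|+|W'|)^C-1\}_+,$$
which is negligible for $|z|\le3\ell$. Let $Q(\cdot\mid v)$ be the normalized positive part of $\tilde q(\cdot\mid v/\rho_n)$. The same derivative bound shows that $Q$ satisfies the tail condition of Lemma 4.

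For $|s|\le\ell$, Taylor's formula in $L^1(dx)$ gives
$$E\,\partial_z^{2j}q(\cdot\mid s+\kappa W)=\sum_{i<N-j}\frac{(\kappa^2/2)^i}{i!}\,\partial_z^{2i+2j}q(\cdot\mid s)+\tilde O(\kappa^{2N-2j}).$$
Substitute this into $\tilde q$. All terms with $1\le i+j<N$ cancel by the binomial theorem. Therefore
$$\|E\,Q(\cdot\mid\rho_ns+\tau_nW)-q(\cdot\mid s)\|_1=\tilde O(\kappa^{2N})=\tilde O(n^{-2}).$$
Take $\mu(s,v)=g(v)$ from Lemma 4. This gives $\theta_n$ with $K=n^{\delta/2}$, so $n^\delta$ is admissible.

*Step 3: Theorem 2.* Take $\rho_n=\bar\rho$ and $\kappa^2=(1-\bar\rho^2)/\bar\rho^2$. By (5), we can choose $\underline\sigma<\sigma'<\sigma''$ with $\sigma''^2+\kappa^2\sup(\partial_sF_t)^2<\sigma_t^{*2}$ in both arms. Divide $[-\ell,\ell]$ into $K=\lceil n^{1/5}\rceil$ equal intervals with centers $s_i$. For interval $i$, let $Q_i(\cdot\mid v)$ be the law of
$$X=F(s_i,W')+\Gamma\,(v/\bar\rho-s_i)+(\sigma^{*2}-\sigma''^2-\kappa^2\Gamma^2)^{1/2}W'',\qquad\Gamma=\partial_sF(s_i,W'),$$
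where $W',W''$ are independent standard normals.

Given $S=s$ and $W'$, the variable $X+\sigma''\epsilon$ is normal with mean $F(s_i,W')+\Gamma(s-s_i)$ and variance $\sigma^{*2}$. By Taylor's formula and convexity of $d_H^2$, its law given $S=s$ is within squared Hellinger distance $\tilde O(K^{-4})$ of the truth, for $s$ in interval $i$. The bounds of Lemma 4 hold uniformly in $i$. Split first on $s$, and then on $v$ according to the resulting step functions. This gives $\theta_n$, since $nK^{-4}\le K$. As $2/9>1/5$, the sequence $n^{2/9}$ is admissible.

*Step 4: Theorem 3.* The observed law is generated by $F_t(s,w)=\lambda_t+\psi_ts$ and $\sigma_t^{*2}=\zeta_t-\psi_t^2$. For this representation, (5) is the condition $\bar\rho>\rho^\dagger$. Step 3 now has no Taylor error, so we may take $K=1$. ∎

The next lemma shows that a forest with few cutpoints can reproduce the derivatives of $m$ only through its dependence on $v$.

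**Lemma 6.** *Under the BART prior, let $J$ be admissible and let $J\le D\le n^{1/4}$. For every fixed smooth $f$ and integer $j\ge0$, a posteriori,*
$$E[f(S)\{\rho^jc_j(S)-\tau^jm^{(j)}(S)\}]=\tilde O\big\{\tau^jD^{j+1/2}n^{-1/2}+(J/D)^{1/2}\big\}.\tag{7}$$

*Proof.* Beyond a fixed depth, nodes split with probability at most $1/4$. If a tree has at least $k$ splits, then in a breadth-first exploration $k$ splits occur among the first $2k$ nodes. This has probability at most $P\{\mathrm{Bin}(2k,1/4)\ge k-C\}\le Ce^{-ck}$. The leaf values have Gaussian tails. By Lemma 2, a posteriori the forest has at most $J$ cutpoints and $|\mu|\le M\sqrt J\le n^{1/7}$. So Lemma 3 applies.

Choose a nonnegative $C^\infty$ function $\chi$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(x-i)=1$. For $|i|\le\ell D$, put
$$\varphi_i(s)=f(s)\phi(s)\chi(Ds-i).$$
Then $\sum_i|\varphi_i^{(j)}|/\phi=\tilde O(D^j)$. Lemma 3(ii) gives, a posteriori,
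$$\sum_i\Big|\int(m_\theta-m)\varphi_i^{(j)}\,ds\Big|=\tilde O(D^{j+1/2}n^{-1/2}).\tag{8}$$

Call $i$ *good* if $[(i-2)/D,(i+2)/D]$ contains no cutpoint of either variable. At most $5J$ indices are not good. For good $i$, $\mu(s,v)$ does not depend on $s$ near the support of $\varphi_i$. There we may differentiate $m_\theta(s)=\int\mu(s,v)\phi_\tau(v-\rho s)\,dv$ under the integral, which gives $\tau^jm_\theta^{(j)}=\rho^jc_j$. Integrating by parts,
$$\int\{\rho^jc_j-\tau^jm^{(j)}\}\varphi_i\,ds=(-\tau)^j\int(m_\theta-m)\varphi_i^{(j)}\,ds.$$
Summing over good $i$ and using (8) gives the first term of (7).

The remaining weight $1-\sum_{\text{good }i}\chi(Ds-i)$ lies in $[0,1]$. It vanishes outside the union of $\{|s|>\ell-1\}$ and a set of length at most $10J/D$. We have $Ec_j^2\le j!\,E\mu^2\le C$, and $f^2\phi$ is bounded with Gaussian tails. The Cauchy–Schwarz inequality gives the second term. ∎

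#### A.2.1 Proof of Theorem 1

*Part (a).* Take $J=n^{1/100}$. We first show that $\tau>n^{-1/20}$ a posteriori. Work in an arm where $m$ is not constant, and use the construction of Lemma 6 with $f=m'$, $j=1$ and $D=n^{1/30}$.

Suppose that $\tau\le n^{-1/20}$, that $i$ is good, and that $s$ lies in the support of $\varphi_i$. Given $S=s$, we have $|V-s|\le\tau^2|s|+\tau|W|\le1/D$ except with negligible probability. The forest is constant on $[(i-2)/D,(i+2)/D]^2$. So $m_\theta$ is constant on the support of $\varphi_i$, up to a negligible error. Up to another such error, $\int(m_\theta-m)\varphi_i'=\int m'\varphi_i$.

Sum over good $i$. The left side tends to zero by (8). The right side tends to $E\,m'(S)^2>0$, because $J/D\to0$. This contradiction proves the claim.

Now use (7) in either arm with $j=1$ and $D=n^{1/4}$, and divide by $\tau$. A posteriori,
$$E[f(S)\{\rho\,b(S)-m'(S)\}]=\tilde O\big(n^{-1/8}+n^{1/20+1/200-1/8}\big)\to0.$$
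Taking $f=1$ gives $\rho\beta_{t,1-t}\xrightarrow{\Pi}\psi_t$. Equation (7) with $j=0$ and $f(s)=s$ gives $E_\theta\{SY(t)\}\xrightarrow{\Pi}\psi_t$. The remaining claims follow from (2) and (3).

*Part (b).* For each $i\ge0$, apply (7) with $j=i$, $D=n^{1/(4i+4)}$ and $J=D^{1/2}$. For every smooth $f$,
$$E[f(S)\{\rho^ic_i(S)-\tau^im^{(i)}(S)\}]\xrightarrow{\Pi}0.\tag{9}$$
Recall the addition formula $H_j(\rho s+\tau w)=\sum_i\binom ji\rho^{j-i}\tau^iH_{j-i}(s)H_i(w)$ and the identity $E\{m^{(i)}H_{j-i}\}=E\{mH_j\}$. With (9), they give
$$\rho^jE\{\mu\,H_j(V)\}=\sum_i\binom ji\rho^{2(j-i)}\tau^iE\{\rho^ic_iH_{j-i}\}=\sum_i\binom ji\rho^{2(j-i)}\tau^{2i}E\{mH_j\}+o(1).$$
Since $\rho^2+\tau^2=1$, this says that
$$\rho^jE\{\mu(S,V)h_j(V)\}\xrightarrow{\Pi}E\{m(S)h_j(S)\},\qquad j\ge0.\tag{10}$$

Fix $N$. On $\{\rho\le r\}$, equation (10), Bessel's inequality and Lemma 3(i) give, a posteriori,
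$$\sum_{j=1}^Nr^{-2j}[E\{mh_j\}]^2\le\mathrm{Var}(\mu)+o(1)\le\zeta-\underline\sigma^2+o(1).$$
If $r<\rho^\dagger$, this is false for some arm and some $N$. Hence $\Pi(\rho\le r\mid\mathcal D)\to0$ in probability.

Finally, suppose that $r=\rho^\dagger<1$. Then $g=\sum_jr^{-j}E\{mh_j\}h_j$ belongs to $L^2(\phi)$. Mehler's formula gives $m(s)=\int g(v)\phi_{\sqrt{1-r^2}}(v-rs)\,dv$, which is entire in $s$. So $\rho^\dagger=1$ unless both $m_0$ and $m_1$ are entire.

*Part (c).* We may assume $\delta\le1/4$. Fix $x>0$, and let $\Omega$ be the event that the sample mean of $f$ is within $xn^{\delta-1/2}$ of $E^*f$. If $|E_\theta f-E^*f|>2xn^{\delta-1/2}$, Hoeffding's inequality gives $P_\theta(\Omega)\le2e^{-cn^{2\delta}}$. Apply Lemma 2 with $J=n^\delta$. ∎

#### A.2.2 Proof of Theorem 2

Here $\tau$ is bounded away from zero. Apply (7) with $J=n^{2/9}$, $D=n^{1/4}$ and $j=0,1$. The right side tends to zero, and the conclusion follows from (2) and (3) as above. ∎

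#### A.2.3 Proof of Theorem 3

By Lemma 5, the proofs of (9), (10) and conclusion (b) are unchanged. In particular, $\rho^\dagger/2\le\rho\le\bar\rho$ a posteriori.

Let $\mu^\dagger=\lambda+\psi V/\rho=\lambda+\psi S+\psi(\tau/\rho)W$. Its coefficients are $c_0=m$, $c_1=\psi\tau/\rho$, and $c_i=0$ for $i\ge2$. So (9) gives
$$E\{(\mu-\mu^\dagger)P(S,W)\}\xrightarrow{\Pi}0\quad\text{for every polynomial }P.\tag{11}$$
By Lemma 3(i), $E(\mu-\mu^\dagger)^2\le C$ a posteriori. Polynomials are dense in $L^2(\phi\otimes\phi)$. Hence (11) extends to every element of that space, uniformly over compact subsets. The test functions $S$ and $f(S)W$ give conclusion (a).

Regard $1\{U\in\mathcal A\}$ as a function of $(S,W)$. It depends continuously on $\rho\in[0,\bar\rho]$ in $L^2(\phi\otimes\phi)$. To see this, approximate the indicator by bounded continuous functions, using that the densities of $U$ have a common integrable bound. These functions therefore form a compact set. Also $P_\rho(U\in\mathcal A)$ is bounded away from zero. Subtracting the two arms gives (6). ∎

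### A.3 Proof of Theorem 4

We use three published facts about Gaussian processes.

1. The Matérn process has a reproducing kernel Hilbert space norm equivalent to the Sobolev norm of order $\nu+1/2$. For small $\eta$, its absolute value stays below $\eta$ on a unit interval with probability at least $\exp(-C\eta^{-1/\nu})$ [24, Lemma 3].
2. A centered Gaussian measure gives an intersection of closed symmetric convex sets at least the product of their probabilities [22].
3. Shifting a symmetric set by an element $h$ of the reproducing kernel Hilbert space reduces its probability by at most the factor $e^{-\|h\|^2/2}$. This follows from the Cameron–Martin formula.

*Step 1: an admissible sequence.* Put $K=n^{1/(4\nu+1)}$ and $\eta=K^{-\nu}$, so that $n\eta^4=K$. Consider the reference model
$$\rho=\bar\rho,\qquad\mu(s,v)=g(v)=\lambda+\psi v/\bar\rho,\qquad\sigma^2=\zeta-\psi^2/\bar\rho^2>\underline\sigma^2.$$
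It reproduces the observed law exactly.

Given $B\in[1,2]$, let $e(v)=\{G(0,Bv)-g(v)\}1\{|v|\le2\ell\}$. Consider the event
$$\sup|e|\le\eta,\qquad|E\{e(V)h_j(V)\}|\le1/n\quad\text{for }0\le j\le\ell^2.\tag{12}$$
A smoothly cut off version of $g$ has Sobolev norm $\tilde O(1)$. After shifting by it, (12) consists of $O(\ell)$ small-ball conditions on unit intervals and $O(\ell^2)$ conditions on normal variables of bounded variance. By the three facts, (12) has probability at least $e^{-\tilde O(K)}$.

We next bound the effect of replacing $g$ by $g+e$ in the reference model. The complete-data likelihood ratio is
$$\exp\{e(V)\epsilon/\sigma-e(V)^2/(2\sigma^2)\}=1+e(V)\epsilon/\sigma+R,\qquad ER^2\le C\eta^4.$$
The observed-data likelihood ratio is its conditional expectation given $(S,Y)$. The squared Hellinger distance is thus at most $C\eta^4+C\|E\{e(V)\epsilon\mid S,Y\}\|_2^2$.

Let $\gamma$ be the norm of the projection of $V$ on the span of $S$ and $Y-\lambda$. Since $\tau,\sigma>0$, we have $\gamma<1$. The variable $H_j(V)\epsilon$ is a Wick product of $j+1$ Gaussian factors. Its conditional expectation is the Wick product of the projected factors [12, Theorem 4.9]. That product has squared norm at most $(j+1)!\,\gamma^{2j}$, and products of different orders are orthogonal [12, Theorem 3.9]. On (12), therefore,
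$$\|E\{e(V)\epsilon\mid S,Y\}\|_2^2\le\sum_j(j+1)\gamma^{2j}[E\{eh_j\}]^2=O(n^{-2}).$$
So the squared Hellinger distance is $O(K/n)$.

To obtain the set $\mathcal B$ of Lemma 1, require (12) in each arm, together with $A\le n^{-5}$ and $B\in[1,2]$. Require $\rho$ and $\sigma_t$ to be within $n^{-4}$ of their reference values. These extra conditions have probability at least $n^{-C}$.

Since $\nu>1$, the field $\partial_1G$ has a continuous version. By Gaussian concentration, its absolute value exceeds $n$ somewhere on $[-4\ell,4\ell]^2$ with probability at most $Ce^{-cn^2}$, and we discard that event. Then $|\mu(s,v)-G(0,Bv)|\le2\ell n^{-4}$ on $[-2\ell,2\ell]^2$. Lemma 1 now shows that $J=\lceil K\ell^C\rceil$ is admissible for large $C$.

*Step 2: growth bounds.* Apply Gaussian concentration on each unit square, and sum over the squares using stationarity. Outside an event of prior probability $Ce^{-cJ}$, we have $A,B\le J$ and
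$$|G(x,y)|+|\partial_1G(x,y)|\le\{J\log(3+|x|+|y|)\}^{1/2}\quad\text{for all }x,y.$$
By Lemma 2, these bounds hold a posteriori. They imply the hypothesis of Lemma 3, and they give
$$|\mu(s,v)-\mu(0,v)|\le\tilde O(A\sqrt J)\,|s|\,(1+|s|+|v|).\tag{13}$$

*Step 3: $A$ is small.* We show that unless $A$ is small, the prior probability of fitting $m$ is too small for Lemma 2. Castillo [3] used this type of argument to bound contraction rates from below.

Divide $[0,1)$ into $J$ equal intervals $I_i$, and put $X_i=\int_{I_i}m_\theta(s)\,ds$. Apply Lemma 3(ii) to the functions $\phi(1)1_{I_i}/\phi$. A posteriori, the vector $(X_i)$ lies in a fixed ball of radius $C\ell\sqrt{J/n}$ for the norm $\sum_i|x_i|$. This ball has volume at most $\{C\ell(Jn)^{-1/2}\}^J$.

Under the prior, given $(A,B,\rho)$, the process $m_\theta$ is stationary and Gaussian. Its spectral density at $\omega$ is
$$\int A^{-1}\hat k\{(\omega-B\rho x)/A\}\,e^{-B^2\tau^2x^2}\,\hat k(x)\,dx.$$
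Restrict the integral to $|x|\le1/J$. For $A,B\le J$ and $|\omega|\le\pi J$, the spectral density is then at least $cA^{2\nu}J^{-2\nu-2}$. On this frequency range, the Fourier transform of $1_{I_1}$ has modulus at least $2/(\pi J)$. By Parseval's identity,
$$\mathrm{Var}\Big(\sum_iz_iX_i\Big)\ge cA^{2\nu}J^{-2\nu-3}\sum_iz_i^2.$$
The density of $(X_i)$ is therefore at most $(CA^{-\nu}J^{\nu+3/2})^J$. So the ball has conditional prior probability at most
$$\big(C\ell A^{-\nu}J^{\nu+1}n^{-1/2}\big)^J.$$

If $A\ge J^{-1/2}n^{-\delta}$, the quantity in parentheses is at most $C\ell\,n^{\nu\delta-1/2}J^{(3\nu+2)/2}$. Because $\nu>1$, we have $3\nu+2<4\nu+1$, so this tends to zero for small $\delta>0$. By Lemma 2, $A<J^{-1/2}n^{-\delta}$ a posteriori. Then (13) gives $E_\rho\{\mu(S,V)-\mu(0,V)\}^2\xrightarrow{\Pi}0$.

*Step 4: the limit.* Apply Lemma 3(ii) to a multiple of $h_j1_{[-\ell,\ell]}$, and bound the tail with Lemma 3(i). This gives $E\{m_\theta h_j\}\xrightarrow{\Pi}E\{mh_j\}$. We also have
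$$E\{\mu(0,V)h_j(S)\}=\rho^jE\{\mu(0,V)h_j(V)\}.$$
With Step 3, this proves (10), and conclusion (b) follows as before. In particular, $\rho$ is bounded away from zero a posteriori. By (10), every Hermite coefficient of $\mu(0,V)-\mu^\dagger$ then tends to zero.

For any polynomial $P$, the function $E\{P(S,W)\mid V\}$ is a polynomial in $V$ of no greater degree, with coefficients bounded in $\rho$. Hence (11) holds. The rest of the proof of Theorem 3 applies unchanged. ∎

## References

[1] Antonelli, J. et al. (2023). Principal stratification with continuous treatments and continuous post-treatment variables. arXiv:2309.14486.

[2] Bartolucci, F. and Grilli, L. (2011). Modeling partial compliance through copulas in a principal stratification framework. *J. Amer. Statist. Assoc.* 106, 469–479.

[3] Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

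[4] Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

[5] Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4, 266–298.

[6] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14, 1–26.

[7] Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

[8] Florens, J.-P. and Simoni, A. (2021). Revisiting identification concepts in Bayesian analysis. arXiv:2110.09954.

[9] Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

[10] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

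[11] Gustafson, P. (2010). Bayesian inference for partially identified models. *Int. J. Biostat.* 6(2).

[12] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[13] Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statist. Sci.* 36, 493–508.

[14] Jin, H. and Rubin, D. B. (2008). Principal stratification for causal inference with extended partial compliance. *J. Amer. Statist. Assoc.* 103, 101–111.

[15] Kim, C. and Zigler, C. (2024). Bayesian nonparametric trees for principal causal effects. arXiv:2403.13256.

[16] Li, F., Ding, P. and Mealli, F. (2023). Bayesian causal inference: A critical review. *Philos. Trans. Roy. Soc. A* 381.

[17] Linero, A. R. (2024). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. *J. Amer. Statist. Assoc.* 119.

[18] Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80, 1087–1110.

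[19] McCoy, K., Wooten, Z. and Peterson, C. B. (2026). Tree-based predictive models for noisy input data. arXiv:2603.07409.

[20] Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80, 755–782.

[21] Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48, 2108–2131.

[22] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

[23] Schwartz, S. L., Li, F. and Mealli, F. (2011). A Bayesian semiparametric approach to intermediate variables in causal inference. *J. Amer. Statist. Assoc.* 106, 1331–1344.

[24] van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12, 2095–2119.

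[25] Wu, M. and Antonelli, J. (2024). Partial identification of principal causal effects under violations of principal ignorability. arXiv:2412.06628.

[26] Zhang, Y. and Yang, S. (2024). Semiparametric localized principal stratification analysis with continuous strata. arXiv:2406.13478.
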